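# Finite Length of the Regularization Path of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As the parameter $C$ of an L2-regularized linear classifier grows, the solution converges to the minimum-norm minimizer of the training loss, provided that a minimizer exists. Convergence does not control how far the solution travels, and for general convex objectives this distance can be infinite. We prove that it is finite for linear models with arbitrary convex losses. More strongly, the length of every arc of the path is at most a constant times the distance between its endpoints. The constant is explicit and depends only on the directions of the training instances. The inequality needs no differentiability, no growth condition, and no minimizer of the loss. We also obtain a result for dual solutions, find the best constant for all data of rank two, and show that the conditioning of the data matrix does not control the length.

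**Keywords:** regularization path; path length; warm start; linear classification

## 1. INTRODUCTION

The regularization parameter $C$ of a linear classifier is usually chosen by solving a sequence of optimization problems. With warm start, each solution $w_C$ is the initial point of the next problem. Chu et al. [5, Theorem 1] support this practice with the following result, which has classical antecedents [4]. If the total loss $L$ is nonnegative and convex, and its set of minimizers $W_\infty$ is nonempty, then

$$\lim_{C\to\infty}w_C=w_\infty\equiv\arg\min_{w\in W_\infty}\|w\|. \tag{1}$$

Over a whole search, the sum of the distances from initial points to solutions is governed by the length of the curve $C\mapsto w_C$. Statement (1) does not say whether this length is finite.

Earlier works give the following partial answers.

- For any convex $L$ and $0<C<C'$,
$$\|w_{C'}-w_C\|^2\le\frac{C'-C}{C'+C}\left(\|w_{C'}\|^2-\|w_C\|^2\right). \tag{2}$$
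See [13, Lemma 2.2] for a recent use. As noted there, this controls the sum of squared increments but does not give finite length.
- Finite length serves as a hypothesis in the analysis of path-following dynamics [1], and it can fail. Torralba [14] constructed a convex function with a bounded path of infinite length. Bolte and Pauwels [3, Section 5.4] gave strictly convex planar examples of any finite order of smoothness.
- Bounded paths have finite length when $L$ is definable in an o-minimal structure [3, Section 5.4]. This covers logistic regression and linear SVM. The argument splits the path into finitely many monotone pieces, so it neither applies to general convex losses nor gives a bound uniform over losses.

Length bounds are also known for gradient trajectories [10, 11] and for products of projections [9], which are different curves. For the SVM path itself, the number of linear pieces can be exponential [7].

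We make two contributions. First, we strengthen (1) to a bound on the length of every arc, for all convex losses that depend on $w$ through the prediction $w^Tx$. The statement in [5] formally allows other convex losses, but the counterexamples above show that some restriction is necessary. Second, we give a construction of long paths and use it to examine the sharpness of the bound.

Two ideas in the upper bound come from earlier work. One is Rockafellar's decomposition of a vector into sign-compatible elementary vectors [12], which Granot and Veinott [8] applied to the sensitivity of network flows. The other is to charge the length of a curve to its progress in auxiliary directions, as is done for self-contracted curves [6, 11].

Section 2 states the upper bounds, Section 3 states the lower bounds, and Section 4 concludes. Complete proofs are in the supplementary materials after the references.

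### 1.1 Formulations and Notation

Let $x_1,\dots,x_l\in\mathbb R^n$ be the instances, and let $X$ have rows $x_i^T$. For $C\ge0$, define

$$w_C\equiv\arg\min_w\ R(w)+CL(w),\qquad L(w)\equiv\sum_{i=1}^l\xi_i(x_i^Tw), \tag{3}$$

where each $\xi_i:\mathbb R\to\mathbb R$ is convex. Labels are absorbed into the instances. The logistic, L1 and L2 losses are $\log(1+e^{-t})$, $\max(0,1-t)$ and $\max(0,1-t)^2$. We call $x_i^Tw$ the $i$th *margin* of $w$.

Unless stated otherwise, $R(w)=\|w\|^2/2$. To cover the dual problem, we also consider *separable regularizers* $R(w)=\sum_j r_j(w_j)$. Here each $r_j:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed, proper and strictly convex on its domain, and $r_j(t)/|t|\to\infty$ as $|t|\to\infty$. In all cases (3) has a unique solution.

The length of the path between $a$ and $b$ is

$$\operatorname{Len}(a,b)\equiv\sup_{a=C_0<\dots<C_T=b}\ \sum_{k=0}^{T-1}\|w_{C_{k+1}}-w_{C_k}\|,$$

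and $\operatorname{Len}(a,\infty)$ is its supremum over $b$.

## 2. UPPER BOUNDS ON THE PATH LENGTH

We treat primal and dual solutions in Sections 2.1 and 2.2, and then return to warm start.

### 2.1 Primal Solutions

Let $Z$ consist of the instances and the coordinate vectors $e_1,\dots,e_n$. Let $E$ be the finite set of unit vectors that are orthogonal to some $n-1$ linearly independent members of $Z$. The hyperplanes $\nu^\perp$, $\nu\in E$, divide $\mathbb R^n$ into open cones, which we call *chambers*. Chambers come in opposite pairs.

**Definition 1** *Let $N$ be half the number of chambers. For a chamber $\sigma$, let $g_\sigma$ be the vector of minimum norm that satisfies*

$$\nu^Tg_\sigma\ge1\quad\text{for all }\nu\in E\text{ that are positive on }\sigma.$$

*Set $\kappa\equiv\max_\sigma\|g_\sigma\|$.*

A large multiple of any point of $\sigma$ satisfies these inequalities, so $\kappa$ is finite. Both $N$ and $\kappa$ depend only on the lines spanned by the instances. They are unchanged when instances are rescaled, relabeled or repeated.

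The open unit ball around $g_\sigma$ lies in $\sigma$, so comparing volumes gives $2N\le(\kappa+1)^n$. Also, $H$ hyperplanes through the origin create at most $2H^{n-1}$ chambers, so $N\le(l+n)^{(n-1)^2}$.

Our main result is the following.

**Theorem 1** *For any data, any convex losses $\xi_1,\dots,\xi_l$, and any separable regularizer,*

$$\operatorname{Len}(a,b)\le N\kappa\,\|w_b-w_a\|\qquad\text{for all }0\le a<b<\infty. \tag{4}$$

For the L2 regularizer, the idea is that $w_{C'}-w_C$ is a nonnegative combination of vectors in $E$ that have positive inner product with both $w_C$ and $w_{C'}$. Hence, between two visits to a chamber $\sigma$, the path cannot lose the progress it has made in the direction $g_\sigma$.

Theorem 1 does not require $W_\infty\ne\emptyset$. For example, logistic regression on separable data has an unbounded path, and we still obtain $\operatorname{Len}(0,C)\le N\kappa\|w_C\|$. When a minimizer exists, we get the following strengthening of (1).

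**Theorem 2** *If $W_\infty\neq\emptyset$, then $w_C\to w_\infty$ and*

$$\operatorname{Len}(C,\infty)\le N\kappa\,\|w_\infty-w_C\|\qquad\text{for all }C\ge0.$$

*In particular, the whole path has length at most $N\kappa\|w_\infty\|$.*

### 2.2 Dual Solutions

For differentiable losses, the dual solution is $(\alpha_C)_i=-C\xi_i'(x_i^Tw_C)$. Theorem 4 of [5] shows that $\alpha_C/C$ converges for the L2 loss, and for the logistic loss on non-separable data. Let $N'$ and $\kappa'$ be the constants of Definition 1 for the matrix $X^T$.

**Theorem 3** *Assume that the losses are convex and differentiable. Then every arc of the curve $C\mapsto\alpha_C/C$, $C>0$, has length at most $N'\kappa'$ times the distance between its endpoints. If the losses are also bounded below, then the whole curve has finite length and converges, whether or not $W_\infty$ is empty.*

### 2.3 Consequences for Warm Start

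Consider the grid $C_k=\Delta^kC_0$ with $\Delta>1$, and assume $W_\infty\ne\emptyset$. From (2) and the Cauchy–Schwarz inequality, the errors of the first $T$ warm starts sum to at most $\sqrt T\|w_\infty\|$. Theorem 2 removes the dependence on $T$:

$$\sum_{k=0}^\infty\|w_{C_{k+1}}-w_{C_k}\|\le N\kappa\,\|w_\infty-w_{C_0}\|.$$

The same bound holds for every increasing grid. For the dual initial point $\Delta\alpha_{C_k}$ used in [5], and nonnegative differentiable losses, Theorem 3 shows that the scaled errors $\|\alpha_{C_{k+1}}-\Delta\alpha_{C_k}\|/C_{k+1}$ are summable.

## 3. LOWER BOUNDS ON THE PATH LENGTH

We now ask how long the path can be for given data. Define

$$\Lambda(X)\equiv\sup\frac{\operatorname{Len}(0,\infty)}{\|w_\infty\|},$$

where the supremum is over all convex losses for which $w_\infty$ exists and is nonzero. Theorem 2 gives $\Lambda(X)\le N\kappa$.

### 3.1 A Construction of Long Paths

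All our lower bounds follow from one criterion.

**Theorem 4** *Suppose that $x_i^Tp=1$ for all $i$, and that $J_1,\dots,J_m\in\mathbb R^n$ satisfy the following conditions.*

1. *All margins $x_i^TJ_j$ are integers.*
2. *$J_1+\dots+J_m=\mu p$ with $\mu>0$.*
3. *For each $j$, the vector $p$ is in the interior of the cone generated by $\{x_i\mid x_i^TJ_j\ge0\}$.*

*Then*

$$\Lambda(X)\ge\frac{\|J_1\|+\dots+\|J_m\|}{\mu\|p\|}. \tag{5}$$

*Moreover, every number below the right-hand side is exceeded by $\operatorname{Len}(0,\infty)/\|w_\infty\|$ for some ordinary L1-loss SVM. Its finitely many instances are positive multiples of the $x_i$, with repetitions allowed.*

### 3.2 Linearly Independent Instances

The next theorem shows that any nearly dependent subset of independent instances permits a long path.

**Theorem 5** *Take any $r$ linearly independent instances and normalize them to unit length. Let $\delta_j$ be the distance from the $j$th of them to the span of the other $r-1$. Then*

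$$\Lambda(X)\ge\frac1r\sum_{j=1}^r\frac1{\delta_j}.$$

For example, let $l=n\ge2$ and $x_j=e_j-\sum_{k<j}e_k$. The vector $(1,1,2,4,\dots,2^{n-2})$ is orthogonal to $x_2,\dots,x_n$, so $\delta_1\le2^{2-n}$ and $\Lambda(X)\ge2^{n-2}/n$. A bound that holds for all losses must therefore be at least exponential in $n$, even when all features are in $\{-1,0,1\}$.

### 3.3 Data of Rank Two

In rank two we can determine the best constant for every data set.

**Theorem 6** *Suppose that $X$ has rank two. Let $\theta$ be the smallest angle between two distinct lines spanned by instances. Then*

$$\Lambda(X)=\frac1{\sin(\theta/2)},$$

*and for the L2 regularizer, (4) holds with this constant in place of $N\kappa$.*

In any dimension $n\ge2$, take $x_1=e_1$ and $x_2=e_1\cos\theta+e_2\sin\theta$ with $0<\theta\le\pi/4$. Each chamber is the product of a planar sector and an orthant, so $\kappa^2=\sin^{-2}(\theta/2)+n-2$. Hence $\Lambda(X)/\kappa\to1$ as $\theta\to0$, and the linear dependence on $\kappa$ in Theorems 1 and 2 cannot be improved.

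### 3.4 Well-conditioned Data

Theorems 5 and 6 suggest that $\Lambda(X)$ might be controlled by the condition numbers of the sets of independent instances. This already fails in rank three. For an integer $A\ge2$ and $\epsilon=1/A$, consider

$$\begin{aligned}
x_1&=(-\epsilon,1,1),& x_3&=(1,-\epsilon,1),& x_5&=(1+\epsilon,-1,1),\\
x_2&=(-\epsilon,-1,1),& x_4&=(-1,-\epsilon,1),& x_6&=(-1+\epsilon,1,1).
\end{aligned}\tag{6}$$

**Theorem 7** *For the data (6), $\Lambda(X)\ge A$. However, the matrix formed by any three of the six instances has a bounded condition number as $A\to\infty$.*

The planes spanned by $\{x_1,x_2\}$, $\{x_3,x_4\}$ and $\{x_5,x_6\}$ almost share a line. They enclose a thin cone in which the path can wind many times. This is why Definition 1 measures the chambers formed by the spanned hyperplanes.

## 4. CONCLUSIONS

The following questions remain open.

- In rank three and higher, we have not determined $\Lambda(X)$ for every data set. In particular, we do not know whether $N$ in (4) can be replaced by a function of $n$ alone.
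- The L1-loss examples of Theorem 4 use many instances. The worst-case length for a fixed standard loss, as a function of $l$ and $n$, is not settled here.

In summary, the regularization path of a linear model has finite length whenever the convex training loss has a minimizer. With or without a minimizer, the length of each arc is comparable to the distance between its endpoints, uniformly over all convex losses.

## 5. REFERENCES

[1] H. Attouch and R. Cominetti. A dynamical approach to convex minimization coupling approximation with the steepest descent method. *J. Differential Equations*, 128:519–540, 1996.

[2] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

[3] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

[4] F. E. Browder. Existence and approximation of solutions of nonlinear variational inequalities. *PNAS*, 56:1080–1086, 1966.

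[5] B.-Y. Chu, C.-H. Ho, C.-H. Tsai, C.-Y. Lin, and C.-J. Lin. Warm start for parameter selection of linear classifiers. In *KDD*, 2015.

[6] A. Daniilidis, R. Deville, and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637, 2018.

[7] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817, 2009.

[8] F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Math. Oper. Res.*, 10(3):471–497, 1985.

[9] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

[10] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.

[11] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38:211–227, 1991.

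[12] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

[13] Y. Shehu. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145, 2026.

[14] D. Torralba. *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*. PhD thesis, Université Montpellier II, 1996.

---

## SUPPLEMENTARY MATERIALS

### I. Proof of Theorem 1

We first check that $w_C$ is continuous on $[0,\infty)$. Let $C_k\to C$. Comparing with a fixed point in the domain of $R$ bounds the optimal values from above. Since $L$ has an affine minorant and $R$ grows superlinearly, $\{w_{C_k}\}$ is bounded. By lower semicontinuity, every cluster point minimizes $R+CL$ and so equals $w_C$.

The losses are finite everywhere, so the subdifferential sum rule applies. For each $C>0$ we can therefore fix $u_C\in\mathbb R^n$ and $s_C\in\mathbb R^l$ with

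$$(u_C)_j\in\partial r_j((w_C)_j),\qquad (s_C)_i\in\partial\xi_i(x_i^Tw_C),\qquad u_C=-CX^Ts_C. \tag{7}$$

**Lemma 1** *If $0<C<C'$, then $d=w_{C'}-w_C$ is a nonnegative combination of vectors $\nu\in E$ that satisfy $\nu^Tu_C>0$ and $\nu^Tu_{C'}>0$.*

*Proof.* If $d=0$, take the empty combination. Otherwise, let $P$ be the set of vectors $v$ such that, for every $z\in Z$,

$$z^Tv=0\ \text{ if }z^Td=0,\qquad (z^Td)(z^Tv)\ge0\ \text{ otherwise}.$$

This polyhedral cone contains $d$. It lies in an orthant because $Z$ contains the coordinate vectors, so it is generated by its extreme rays. On each extreme ray, $n-1$ linearly independent constraints are tight. Hence each such ray is generated by a member of $E$.

Let $\nu\in E\cap P$. Whenever $\nu_j\ne0$, the number $d_j$ is nonzero and has the same sign. Since $\partial r_j$ is strictly increasing, $\nu_j(u_{C'}-u_C)_j>0$ for these $j$. Thus

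$$\nu^Tu_{C'}>\nu^Tu_C. \tag{8}$$

Similarly, whenever $x_i^T\nu\ne0$, the number $x_i^Td$ is nonzero and has the same sign. Monotonicity of $\partial\xi_i$ gives $(x_i^T\nu)(s_{C'}-s_C)_i\ge0$. Summing over $i$ and using (7) and (8),

$$\frac{\nu^Tu_C}{C}\ge\frac{\nu^Tu_{C'}}{C'}>\frac{\nu^Tu_C}{C'}.$$

Since $1/C>1/C'$, we get $\nu^Tu_C>0$. Then (8) gives $\nu^Tu_{C'}>0$. ∎

For each $C>0$, choose a chamber $\sigma(C)$ whose closure contains $u_C$. If $\nu\in E$ and $\nu^Tu_C>0$, then $\nu$ is positive on $\sigma(C)$, so $\nu^Tg_{\sigma(C)}\ge1$. For $C<C'$, write $w_{C'}-w_C=\sum c_\nu\nu$ as in Lemma 1. Then

$$g_\sigma^T(w_{C'}-w_C)\ge\sum c_\nu\ge\|w_{C'}-w_C\|\quad\text{if }\sigma=\sigma(C)\text{ or }\sigma=\sigma(C'). \tag{9}$$

Now let $0<a=C_0<\dots<C_T=b$. Put $\rho_k=\|w_{C_{k+1}}-w_{C_k}\|$ and $\rho=\max_k\rho_k$. Fix a chamber $\sigma$, and let $k_1<\dots<k_r$ be the indices $k<T$ with $\sigma(C_k)=\sigma$. If $r\ge1$, consider the nondecreasing list

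$$0,\ k_1,\ k_1+1,\ k_2,\ k_2+1,\ \dots,\ k_{r-1}+1,\ k_r,\ T.$$

Every two consecutive entries include some $k_j$. They are therefore either equal or covered by (9). Adding these inequalities along the list gives

$$g_\sigma^T(w_b-w_a)\ge\rho_{k_1}+\dots+\rho_{k_{r-1}}.$$

The remaining term $\rho_{k_r}$ is at most $\rho$. We sum over the $2N$ chambers and use $g_{-\sigma}=-g_\sigma$:

$$\sum_{k=0}^{T-1}\rho_k\le\sum_\sigma\max\left(0,g_\sigma^T(w_b-w_a)\right)+2N\rho\le N\kappa\|w_b-w_a\|+2N\rho.$$

Refining the partition does not decrease the left-hand side. By uniform continuity, refinement can make $\rho$ arbitrarily small. This proves (4) for $a>0$, and the case $a=0$ follows by continuity. ∎

### II. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The set $W_\infty$ is closed and convex, so $w_\infty$ is well defined. Comparing the objective values at $w_C$ and $w_\infty$ for $C>0$ gives

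$$\|w_C\|\le\|w_\infty\|,\qquad 0\le L(w_C)-L(w_\infty)\le\frac{\|w_\infty\|^2}{2C}.$$

Every cluster point as $C\to\infty$ thus lies in $W_\infty$ and has norm at most $\|w_\infty\|$, so it equals $w_\infty$. Now let $b\to\infty$ in (4), and note that $w_0=0$. ∎

*Proof of Theorem 3.* Put $s_C=-\alpha_C/C$, and let $\xi_i^*$ be the convex conjugate of $\xi_i$. We have $w_C=-CX^Ts_C$ and $x_i^Tw_C\in\partial\xi_i^*((s_C)_i)$. These are the optimality conditions for

$$\min_{s\in\mathbb R^l}\ \sum_{i=1}^l\xi_i^*(s_i)+C\sum_{j=1}^n\frac12(X^Ts)_j^2. \tag{10}$$

Each $\xi_i^*$ is closed and proper, and it grows superlinearly because $\xi_i$ is finite everywhere. It is also strictly convex on its domain. Indeed, if it were affine with slope $t$ on an open interval, that interval would lie in $\partial\xi_i(t)$, contrary to differentiability.

Thus (10) has the form (3), with a separable regularizer and data matrix $X^T$. Theorem 1 gives the first claim.

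If the losses are bounded below, comparison with $s=0$ gives

$$\sum_i\xi_i^*((s_C)_i)\le-\sum_i\inf\xi_i<\infty.$$

By superlinear growth, $\{s_C\}$ is bounded. The first claim then gives finite length, and hence convergence. ∎

### III. Proof of Theorem 4

We build a long polygon by repeated substitution, while keeping track of vectors that will become subgradients. We then construct losses whose path visits the vertices of many copies of this polygon.

By condition 3, $X$ has rank $n$, and $p-t\sum_ix_i$ is a nonnegative combination of instances for small $t>0$. Hence there is $h\in\mathbb R^l$ with positive entries and $X^Th=p$. Condition 3 also gives $p^TJ_j\ge0$.

A *pattern* is a finite sequence $(v_k,s_k)\in\mathbb R^n\times\mathbb R^l$, $k=0,\dots,T$, with the following properties. Repeated points are allowed.

- **(P1)** $v_0=0$, $v_T=p$, all margins $x_i^Tv_k$ are in $[0,1]$, and $p^Tv_k$ is nondecreasing in $k$.
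- **(P2)** $X^Ts_k=\tau_kp$ for some real number $\tau_k$.
- **(P3)** $x_i^Tv_k<x_i^Tv_{k'}$ implies $(s_k)_i<(s_{k'})_i$, for all $i,k,k'$.

Its length is $\sum_k\|v_{k+1}-v_k\|$. The sequence $(0,0),(p,h)$ is a pattern.

**Lemma 2** *There are patterns whose lengths converge to $\mu^{-1}\sum_j\|J_j\|$.*

*Proof.* Let $G=\max_{i,j}|x_i^TJ_j|$, a positive integer, and let $M=(m+1)G+\mu$. Consider a walk from $0$ that consists of blocks $0,1,\dots,m$. Each block has $G$ steps equal to $p$, and a jump $J_j$ leads from block $j-1$ to block $j$. The walk ends at $Mp$, and all its vertices have integer margins.

Given a pattern, replace each block step from $a$ to $a+p$ by the points $a+v_0,\dots,a+v_T$. The $i$th margin of any point in a block lies between the $i$th margins at the start and at the end of that block. Since $G+x_i^TJ_j\ge0$, the starting margins are nondecreasing from block to block, and so are the ending margins. It follows that all margins are in $[0,M]$, and that

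$$x_i^TJ_r\ge0\ \Longrightarrow\ x_i^Ty\le x_i^Ty'\ \text{ for all }y\text{ before and }y'\text{ after jump }r. \tag{11}$$

We next assign vectors in $\mathbb R^l$ to the new points. Choose $B$ with

$$Bh_i>\max_k(s_k)_i-\min_k(s_k)_i\quad\text{for all }i,$$

and put $D=B\operatorname{diag}(h)$. For large $t$, the vector $tp-X^TDXJ_j$ lies in the cone of condition 3. Hence there is $c_j\ge0$, supported on $\{i\mid x_i^TJ_j\ge0\}$, such that $X^T(c_j+DXJ_j)$ is a multiple of $p$. To the point $a+v_k$ in block $j$, assign

$$(s_k+DXa)+(c_1+\dots+c_j). \tag{12}$$

To verify (P2), note that $a$ is a multiple of $p$ plus $J_1+\dots+J_j$. Also $X^TDXp=BX^Th=Bp$. So $X^T$ maps (12) to a multiple of $p$.

To verify (P3), let $y=a+v_k$ be in block $j$ and $y'=a'+v_{k'}$ be in block $j'$, with $x_i^Ty<x_i^Ty'$. Then $x_i^Ta<x_i^Ta'+1$, and integrality gives $x_i^Ta\le x_i^Ta'$. We compare the $i$th entries of the two brackets in (12).

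- The first bracket is strictly larger for $y'$. If $x_i^Ta=x_i^Ta'$, this is (P3) for the given pattern. Otherwise it follows from the choice of $B$.
- The second bracket is at least as large for $y'$. This is clear if $j\le j'$. If $j'<j$, then (11) forces $x_i^TJ_r<0$, and hence $(c_r)_i=0$, for every $r$ with $j'<r\le j$.

Finally, divide all points by $M$ and keep the vectors (12). Properties (P2) and (P3) are unaffected. Property (P1) holds by the margin bounds above and $p^TJ_j\ge0$.

A pattern of length $\lambda$ has thus produced a pattern of length

$$\left(1-\frac\mu M\right)\lambda+\frac1M\sum_j\|J_j\|.$$

Since $0<\mu<M$, iteration makes the lengths converge to $\mu^{-1}\sum_j\|J_j\|$. ∎

**Lemma 3** *Suppose that a pattern of length $\lambda$ exists, and let $\gamma<\lambda/\|p\|$. Then there are convex losses with $w_\infty\ne0$ and $\operatorname{Len}(0,\infty)>\gamma\|w_\infty\|$. The same inequality holds for an L1-loss SVM of the kind described in Theorem 4.*

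*Proof.* Subtracting a large common multiple of $h$, we may assume that all entries of all $s_k$ are negative. Then $\tau_k<0$, because $\tau_k\|p\|^2=\sum_i(s_k)_i$.

If $k<k'$ and $v_k\ne v_{k'}$, then (P2), (P3) and $\operatorname{rank}X=n$ give

$$(\tau_{k'}-\tau_k)\,p^T(v_{k'}-v_k)=\sum_i(s_{k'}-s_k)_i\,x_i^T(v_{k'}-v_k)>0.$$

By (P1), such indices satisfy

$$\tau_k<\tau_{k'}<0. \tag{13}$$

Choose $b_k\in\mathbb R^l$ with $X^Tb_k=\tau_kv_k$. For a positive integer $q$, define

$$y_{q,k}=qp+v_k,\qquad s_{q,k}=s_k+b_k/q.$$

Then

$$X^Ts_{q,k}=(\tau_k/q)\,y_{q,k}. \tag{14}$$

There is $q_0\ge1$ such that, for every $q\ge q_0$, the vectors $s_{q,k}$ have negative entries and satisfy the strict inequalities in (P3).

Fix an integer $Q>q_0$. For $q=q_0,\dots,Q-1$, choose numbers $\eta_q>0$ and set $C_{q,k}=q/(\eta_q|\tau_k|)$. We let $\eta_q$ decrease so quickly that, for all $k,k'$,

- every entry of $\eta_{q+1}s_{q+1,k'}$ exceeds every entry of $\eta_qs_{q,k}$, and
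- $C_{q+1,k'}>C_{q,k}$.

For each $i$, consider the finite set of pairs $\left(x_i^Ty_{q,k},\ \eta_q(s_{q,k})_i\right)$. The abscissas for a given $q$ lie in $[q,q+1]$, and the largest abscissa overall is $Q$. All ordinates are negative, and a strictly smaller abscissa always has a strictly smaller ordinate.

Define a continuous piecewise linear function $\xi_i$ as follows. It is zero on $[Q,\infty)$. Between consecutive abscissas, its slope is the largest ordinate at the left one. To the left of all abscissas, its slope is the smallest ordinate. This function is convex and nonnegative, vanishes exactly on $[Q,\infty)$, and satisfies

$$\eta_q(s_{q,k})_i\in\partial\xi_i(x_i^Ty_{q,k}).$$

By (14), $y_{q,k}+C_{q,k}X^T(\eta_qs_{q,k})=0$. Hence $y_{q,k}$ is the solution of (3) at $C=C_{q,k}$.

For fixed $q$, delete consecutive repetitions from $y_{q,0},\dots,y_{q,T}$. By (13), the path visits the remaining points in order. Different values of $q$ use disjoint intervals of $C$. Therefore

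$$\operatorname{Len}(0,\infty)\ge(Q-q_0)\lambda.$$

On the other hand, $W_\infty=\{w\mid x_i^Tw\ge Q\ \forall i\}$ contains $Qp$. Every $w$ in this set satisfies

$$p^Tw=h^TXw\ge Q\sum_ih_i=Q\|p\|^2,$$

so $w_\infty=Qp$. Taking $Q$ large proves the first claim.

Each $\xi_i$ is a finite sum of terms $c\max(0,1-t/t_0)$ with $c,t_0>0$. Such a term is the L1 loss of the instance $x_i/t_0$ with weight $c$. Replace the weights by nearby positive rational numbers. This leaves $W_\infty$ unchanged. By strong convexity, the solutions at the finitely many values $C_{q,k}$ depend continuously on the weights, so the strict inequality is preserved. Clearing denominators only rescales $C$, and integer weights are repetitions of instances. ∎

Theorem 4 follows from Lemmas 2 and 3. ∎

### IV. Proofs of Theorems 5, 6 and 7

We use three simple facts about $\Lambda(X)$. It is unchanged when an instance is multiplied by a nonzero scalar, because the loss can absorb the scalar. It does not decrease when instances are added, because they can be given zero loss. It can be computed in the span of the instances, because the path lies in that span.

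*Proof of Theorem 5.* Keep only the chosen unit vectors $x_1,\dots,x_r$, and work in their span. Following Bang [2], choose their signs so that $p=x_1+\dots+x_r$ has maximum norm. Then $\|p-2x_j\|\le\|p\|$, which gives $a_j\equiv x_j^Tp\ge1$.

Put $\tilde x_j=x_j/a_j$, and define $J_1,\dots,J_r$ by $\tilde x_i^TJ_j=1$ if $i=j$ and $0$ otherwise. Then $\sum_jJ_j=p$ and $\|J_j\|=a_j/\delta_j$. All margins of each $J_j$ are nonnegative integers, and $p$ is a strictly positive combination of the basis $\tilde x_1,\dots,\tilde x_r$. Theorem 4 gives

$$\Lambda(X)\ge\frac1{\|p\|}\sum_j\frac{a_j}{\delta_j}. \tag{15}$$

The claim follows from $a_j\ge1$ and $\|p\|\le r$. ∎

*Proof of Theorem 6.* Note that $0<\theta\le\pi/2$. Apply (15) to two unit instances at angle $\theta$. Here $a_j=1+\cos\theta$, $\delta_j=\sin\theta$ and $\|p\|=2\cos(\theta/2)$, so $\Lambda(X)\ge1/\sin(\theta/2)$.

For the upper bound, assume $n=2$. Let $\Gamma$ be the set of unit vectors at angle at least $\theta/2$ from every instance line. The function $\varphi(w)=\max_{g\in\Gamma}g^Tw$ is 1-Lipschitz. We claim that, for $0<C<C'$,

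$$\varphi(w_{C'})-\varphi(w_C)\ge\sin(\theta/2)\,\|w_{C'}-w_C\|. \tag{16}$$

Write $w=w_C$ and $d=w_{C'}-w_C$. For the L2 regularizer, $u_C=w$. If $w=0$, then Lemma 1 gives $d=0$. Otherwise, apply Lemma 1 in orthonormal coordinates with one axis along $w$, which is allowed because the regularizer is rotation invariant. It shows that $d$ is a nonnegative combination of $w/\|w\|$ and of unit normals $\nu$ to instance lines with $\nu^Tw>0$.

Let $S$ be a closed sector between consecutive instance lines that contains $w$. Let $g$ be the member of $\Gamma\cap S$ closest in angle to $w$. The sector has opening at least $\theta$, so $g$ exists and is within angle $\theta/2$ of $w$. Members of $\Gamma$ outside $S$ are at angle at least $\theta/2$ from $w$. Hence $\varphi(w)=g^Tw$.

We have $g^Tw/\|w\|\ge\cos(\theta/2)\ge\sin(\theta/2)$. For each of the normals $\nu$ above, $g$ lies on the same side of $\nu^\perp$ as $w$, so $g^T\nu\ge\sin(\theta/2)$. Therefore

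$$\varphi(w+d)-\varphi(w)\ge g^Td\ge\sin(\theta/2)\|d\|,$$

which is (16). Summing over a partition, and using continuity at $0$, gives

$$\operatorname{Len}(a,b)\le\frac{\|w_b-w_a\|}{\sin(\theta/2)}.$$

Taking $a=0$ and $b\to\infty$ gives the matching bound on $\Lambda(X)$. ∎

*Proof of Theorem 7.* As $A\to\infty$, the first two coordinates of the instances converge to six distinct points on the ellipse $u^2+uv+v^2=1$. No three of these points are collinear, and every third coordinate is $1$. Any three limiting instances are therefore linearly independent, which proves the claim on condition numbers.

Take $p=(0,0,1)$ and

$$J_1=(A,0,1),\qquad J_2=(0,A,1),\qquad J_3=(-A,-A,1).$$

Then $x_i^Tp=1$ and $J_1+J_2+J_3=3p$. The margins $x_i^TJ_j$ are the following integers.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|
| $J_1$ | $0$ | $0$ | $A+1$ | $1-A$ | $A+2$ | $2-A$ |
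| $J_2$ | $A+1$ | $1-A$ | $0$ | $0$ | $1-A$ | $A+1$ |
| $J_3$ | $2-A$ | $A+2$ | $2-A$ | $A+2$ | $0$ | $0$ |

Direct calculation gives

$$\begin{aligned}
(1+\epsilon^2)x_1+(1-\epsilon^2)x_2+2\epsilon x_3&=(2+2\epsilon)p,\\
(1+\epsilon^2)x_3+(1-\epsilon^2)x_4+2\epsilon x_1&=(2+2\epsilon)p,\\
x_5+(1+2\epsilon)x_6+2\epsilon x_2&=(2+4\epsilon)p.
\end{aligned}$$

In the $j$th identity, the first two instances are independent and orthogonal to $J_j$, while the third has positive inner product with $J_j$. The three instances thus form a basis, and all coefficients are positive. So condition 3 of Theorem 4 holds, and (5) gives

$$\Lambda(X)\ge\frac{\|J_1\|+\|J_2\|+\|J_3\|}{3}\ge A.\qquad∎$$
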